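\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\EL}{\mathcal{E}}
\newcommand{\Dv}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Exact Gain from Free Control Points\\ in the Compression of Currents and Varifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paul, Campbell and Shardlow compress the current or varifold of a shape by sampling control points from it and fitting only the weights. We determine how much can be saved by fitting the control points as well, for Gaussian kernels of fixed width in $\R^3$ and tolerance $\eps\to0$. Put $\tau=\log(1/\eps)/\log\log(1/\eps)$. With control points allowed off the shape and weights of either sign, every shape can be compressed to $(\frac23+o(1))\tau^3$ Diracs as a current, and to $(\frac4{45}+o(1))\tau^5$ Diracs as a varifold. On a $C^\infty$-dense set of closed surfaces, no method can do better. On the same surfaces, determinantal sampling needs asymptotically twice as many Diracs for the current and six times as many for the varifold. Ridge leverage score sampling, with ridge parameter at least a power of $\eps$, needs no fewer. The construction rests on a theorem about cubature with real nodes. That theorem also shows that, for a fixed number of at least four variables, the maximum real Waring rank is asymptotic to the generic rank as the degree grows.
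\end{abstract}

\section{Introduction}

Currents \cite{VG} and varifolds \cite{CT} turn a surface into a linear functional on a reproducing kernel Hilbert space (RKHS), so that two surfaces can be compared without point correspondences. A mesh contributes one Dirac per triangle, and the cost of a distance evaluation is quadratic in the number of Diracs. It therefore pays to replace the functional by a short sum $\sum_{i=1}^m\delta_{c_i}\beta_i$ before using it.

Paul, Campbell and Shardlow \cite{PCS} do this without any nonlinear optimisation. They draw the control points $c_i$ from the shape, by ridge leverage score (RLS) sampling or from a determinantal point process (DPP), and obtain the weights $\beta_i$ by orthogonal projection. For Gaussian kernels they bound the squared error by $\mathcal O(m\exp(-\alpha m^{1/d}))$. In their experiments, slower methods that adapt the control points to the target often reach a given error with fewer Diracs. This raises the question of how much is given up by sampling.

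A parameter count suggests an answer. A Dirac in $\R^3$ carries six real numbers in either representation. Projection fits three of them for a current and one for a varifold, so one might hope to gain factors of two and six. The count does not prove either inequality. The control points must be real, and a real polynomial system with as many unknowns as equations need not be solvable. In the other direction, the current of a closed surface annihilates all divergence-free fields. Only a third of its moments are independent, so it might be far more compressible than a general vector measure.

\subsection{Contribution}

We prove that two and six are the exact asymptotic factors in the worst case. Fix the kernel widths, let $\eps\to0$, and put $\tau=\log(1/\eps)/\log\log(1/\eps)$. On a $C^\infty$-dense set of closed surfaces, the number of Diracs needed for error $\eps$ is as follows, up to a factor $1+o(1)$.
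\begin{center}
\begin{tabular}{lcc}
\toprule
 & Currents & Varifolds\\
\midrule
RLS or uniform sampling & at least $\frac43\tau^3$ & at least $\frac8{15}\tau^5$\\[3pt]
DPP sampling & $\frac43\tau^3$ & $\frac8{15}\tau^5$\\[3pt]
Best possible compression & $\frac23\tau^3$ & $\frac4{45}\tau^5$\\
\bottomrule
\end{tabular}
\end{center}
The last two rows are upper bounds for every closed surface. The samplers are those of \cite{PCS} with the mesh replaced by the smooth surface, and the ridge parameter is at least a fixed power of $\eps$. In the last row the control points may leave the surface. As in \cite{PCS}, varifold weights may be negative.

The upper bound in the last row comes from Theorem~\ref{thm:rules}, which matches arbitrary moments using asymptotically as few real nodes as the parameter count permits. The lower bound for currents needs an additional argument, which shows that closedness does not help.

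\subsection{Outline}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setting} fixes the representations and relates Gaussian kernels to polynomials, and Section~\ref{sec:nystrom} describes the samplers. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, with two technical lemmas deferred to the appendices. Section~\ref{sec:conclusion} lists limitations and open questions.

\section{Related work}\label{sec:related}

\subsection{Compression of currents and varifolds}

Durrleman, Pennec, Trouv\'e and Ayache \cite{DPTA} compress currents by matching pursuit. Hsieh and Charon \cite{HC} compress varifolds by minimising the kernel distance over positive discrete varifolds. Both methods produce sums of Diracs, as does \cite{PCS}, so our lower bound for free control points applies to all three.

\subsection{Kernel quadrature and interpolation}

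Compression is a kernel quadrature problem with vector or signed weights. Error bounds in terms of kernel eigenvalues are known for leverage score sampling \cite{Bach,MM}, volume sampling \cite{BBC} and recombination \cite{HOL}. See \cite{NSU} for recent results on positive rules with random nodes. These constructions use at least one node for each dimension of the function space that they reproduce.

Gaussian kernel eigenvalues on bounded subsets of $\R^D$ decay at least as fast as $\exp(-cm^{1/D}\log m)$; see, for instance, \cite{ABRW}. The order $\tau^D$ of our upper bounds is therefore not new, and our concern is the leading constant. Lower bounds for free nodes are known for integration against Gaussian measures \cite{KSW,KOG}, but these do not cover shapes.

\subsection{Cubature and Waring rank}

Representing a functional on polynomials of degree $n$ in $D$ variables by point evaluations amounts to writing a form in $D+1$ variables as a combination of $n$th powers of linear forms. The least number of powers is the Waring rank. By the Alexander--Hirschowitz theorem \cite{AH}, a generic complex form has rank $\lceil\binom{n+D}{D}/(D+1)\rceil$, with a short list of exceptions.

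We need real nodes and arbitrary forms. For $D\ge3$ and large $n$, the best leading constant known to us in that setting is twice the generic one, due to Blekherman and Teitler \cite{BT}. A loss of two would remove the whole gain for currents. Some loss is unavoidable when $D=2$, where the maximum complex rank is asymptotically $3/2$ times the generic rank \cite{CCG,DeP}. We show that there is no loss when $D\ge3$.

Several ingredients are borrowed. The tangent space computation is Terracini's lemma. Placing nodes at the vertices of a cube follows the rook coverings of \cite{CGG}, and our gluing step is a toric degeneration of the kind used in \cite{Dra}. Appendix~\ref{app:tube} is a quantitative Sard argument in the manner of Yomdin \cite{YC}. Appendix~\ref{app:jets} is an analogue, for jets, of the smooth non-pluripolar curve of Diederich and Forn\ae ss \cite{DF}.

\section{Currents and varifolds}\label{sec:setting}

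\subsection{The two representations}

A \emph{closed surface} is a compact connected $C^\infty$ surface $S$ without boundary, embedded in $\R^3$. It bounds a solid $\Omega$ and has outward unit normal $\nu$. The widths $\sigma,\sigma_s>0$ are fixed throughout.
\begin{enumerate}
\item For \textbf{currents}, $\X=\R^3$ has dimension $D=3$, weights have $p=3$ components, and
\[
k(x,x')=e^{-|x-x'|^2/2\sigma^2},\qquad \mu_S(v)=\int_S v(x)\cdot\nu(x)\,dS.
\]
\item For \textbf{varifolds}, $\X=\R^3\times\Sph$ has dimension $D=5$, weights have $p=1$ component, and
\[
k((x,\nu),(x',\nu'))=e^{-|x-x'|^2/2\sigma^2}e^{-|\nu-\nu'|^2/2\sigma_s^2},\qquad
\mu_S(v)=\int_S v(x,\nu(x))\,dS.
\]
\end{enumerate}
In both cases $p+D=6$. Let $H$ be the RKHS of $k$ and let $V=H^p$. For varifolds we regard $S$ as a subset of $\X$ through $x\mapsto(x,\nu(x))$. The optimal compression size is
\[
m_*(\mu,\eps)=\min\Big\{m:\ \Big\lVert\mu-\sum_{i=1}^m\delta_{c_i}\beta_i\Big\rVert_{V^*}\le\eps
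\text{ for some }c_i\in\X,\ \beta_i\in\R^p\Big\}.
\]

\subsection{Gaussian kernels and polynomials}

Let $\Pol_n$ be the space of restrictions to $\X$ of polynomials of degree at most $n$, and let $N_n=\dim\Pol_n$. Then $N_n\sim n^3/6$ for currents and $N_n\sim n^5/60$ for varifolds. We write $\norm\phi$ for the Euclidean norm of the coefficients of $\phi$. On $\R^D$ the basis consists of the monomials, and on $\R^3\times\Sph$ it consists of monomials in $x$ times orthonormal spherical harmonics. These bases identify polynomial spaces with their duals.

The letter $C$ denotes constants independent of $n\ge1$ and $\eps$. Each $\phi\in\Pol_n$ is the restriction of a polynomial of degree at most $n$ with coefficients at most $C^n\norm\phi$. Conversely, Bernstein's growth inequality along lines and circles gives, for every non-empty open $O\subset\X$,
\begin{equation}\label{eq:open}
\norm\phi\le C^n\sup_O|\phi|.
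\end{equation}

Put $w(x)=e^{-|x|^2/2\sigma^2}$. In coordinates scaled by the widths, the functions $e^{-|z|^2/2}z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the Gaussian RKHS on the ambient Euclidean space. It follows that, for $\phi\in\Pol_n$, $v\in H$ and any fixed bounded $O\subset\X$,
\begin{equation}\label{eq:gauss}
\norm{w\phi}_H\le C^n\sqrt{n!}\,\norm\phi,\qquad
\min_{\psi\in\Pol_n}\sup_O|v-w\psi|\le\frac{C^n}{\sqrt{n!}}\norm v_H.
\end{equation}
Define
\[
N(\eps)=\tfrac43\tau^3\quad\text{for currents},\qquad N(\eps)=\tfrac8{15}\tau^5\quad\text{for varifolds}.
\]
If $n\sim2t\tau$ for a fixed $t>0$, then Stirling's formula gives
\begin{equation}\label{eq:stirling}
\sqrt{n!}=\eps^{-t+o(1)},\qquad C^n=\eps^{-o(1)},\qquad N_n\sim t^DN(\eps).
\end{equation}
Factors of size $C^n$ therefore have no effect on the leading constants.

\section{Nystrom approximation in RKHS}\label{sec:nystrom}

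Given control points $c_1,\dots,c_m\in S$, the method of \cite{PCS} returns the orthogonal projection $\hat\mu_S$ of $\mu_S$ onto the Diracs at those points. We consider its samplers in continuous form, with area measure in place of the triangle centres. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $k$ on $L^2(S)$.

\emph{RLS sampling} with ridge parameter $\lambda$ draws the points independently, with density proportional to
\begin{equation}\label{eq:leverage}
\ell_\lambda(z)=\sup_{0\ne v\in H}\frac{v(z)^2}{\norm v_{L^2(S)}^2+\lambda\norm v_H^2},
\qquad\text{where}\quad \int_S\ell_\lambda\,dS=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}.
\end{equation}
\emph{Uniform sampling} draws them independently with constant density. The \emph{$m$-DPP}, or volume sampling, has joint density proportional to $\det(k(c_i,c_j))_{i,j\le m}$. For the $m$-DPP with $m\ge2$, applying \cite[Theorem 4]{BBC} to each component gives
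\begin{equation}\label{eq:dpp}
\E\norm{\mu_S-\hat\mu_S}_{V^*}^2\le2\operatorname{area}(S)\sum_{j\ge m}\lambda_j.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Compression with free control points}

We begin with exact moment matching.

\begin{theorem}\label{thm:rules}
Consider one of the following cases:
\[
\text{(a) }\X=\R^D,\ D\ge3,\ p=1;\qquad
\text{(b) }\X=\R^3,\ p=3;\qquad
\text{(c) }\X=\R^3\times\Sph,\ p=1.
\]
For each $\eta>0$ there is $C$ such that, for all large $n$, every linear functional $\Lambda$ on $\Pol_n^p$ can be written as
\[
\Lambda(\phi)=\sum_{j=1}^mb_j\cdot\phi(z_j),\qquad
m\le(1+\eta)\frac p{p+D}N_n,\qquad \sum_j|b_j|\le C^n\norm\Lambda,
\]
with $b_j\in\R^p$ and with real nodes $z_j\in\X$ whose coordinates lie in $[-1,1]$.
\end{theorem}

Every real form of degree $n$ in $(y_0,y)\in\R^{1+D}$ is obtained by applying some $\Lambda$ to $x\mapsto(y_0+y\cdot x)^n$. So case (a), together with the dimension count, shows that for fixed $D\ge3$ the maximum real Waring rank is $(1+o(1))\binom{n+D}D/(D+1)$. Cases (b) and (c) give the compression bound.

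\begin{theorem}\label{thm:upper}
Fix either representation and $R,\eta>0$. For all sufficiently small $\eps$, every $\R^p$-valued measure $\mu$ on $\X$ with total variation at most $R$ and support in $\{|x|\le R\}$ satisfies
\[
m_*(\mu,\eps)\le(1+\eta)\frac p6N(\eps).
\]
The weights can be chosen with $\sum_i|\beta_i|\le\eps^{-\eta}$.
\end{theorem}

This applies to smooth surfaces, to space curves, and to meshes with any number of triangles.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Every $C^\infty$-neighbourhood of every closed surface contains a closed surface $S$ with the following properties, in both representations.
\begin{enumerate}
\item As $\eps\to0$, we have $m_*(\mu_S,\eps)\sim\frac p6N(\eps)$.
\item For each $\eta\in(0,1)$ there is $c>0$ such that the following holds for small $\eps$ and $m\le(1-\eta)N(\eps)$. The tuples $(c_1,\dots,c_m)\in S^m$ for which some choice of weights gives error at most $\eps$ have normalised product area at most $\eps^{cN(\eps)}$.
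\end{enumerate}
\end{theorem}

Since $N(2\eps)\sim N(\eps)$, the lower bound in part 1 passes to any mesh whose discrete current or varifold is within $\eps$ of $\mu_S$. In terms of $m$, part 1 says that the least squared error is
\[
\exp\big(-(\tfrac13+o(1))(12m)^{1/3}\log m\big)
\quad\text{or}\quad
\exp\big(-(\tfrac15+o(1))(360m)^{1/5}\log m\big)
\]
for the current or the varifold, respectively.

\subsection{Application to RLS and DPP sampling}

Part 2 says that good small sets of control points are too rare for the samplers to find.

\begin{corollary}\label{cor:samplers}
The surface in Theorem~\ref{thm:lower} can be chosen so that the following also holds, for all fixed $\eta\in(0,1)$ and $A\ge1$, as $\eps\to0$.
\begin{enumerate}
\item If $m\le(1-\eta)N(\eps)$, then $\norm{\mu_S-\hat\mu_S}_{V^*}>\eps$ with probability tending to one under uniform sampling, under the $m$-DPP, and under RLS sampling with any $\lambda\in[\eps^A,A]$.
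\item If $m\ge(1+\eta)N(\eps)$, then $\norm{\mu_S-\hat\mu_S}_{V^*}\le\eps$ with probability tending to one under the $m$-DPP. This part holds for every closed surface.
\end{enumerate}
\end{corollary}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Upper bounds}

A \emph{rule} is a finite list $\theta=(z_j,b_j)_j$ of nodes and weights. On a finite-dimensional space $U$ of $\R^p$-valued polynomials, it defines the functional $\Psi(\theta):\phi\mapsto\sum_jb_j\cdot\phi(z_j)$. The range of the derivative $\Psi'(\theta)$ is annihilated by exactly those $\phi\in U$ for which
\begin{equation}\label{eq:terracini}
\phi(z_j)=0\quad\text{and}\quad\nabla(b_j\cdot\phi)(z_j)=0\qquad\text{for all }j.
\end{equation}
We say that $\theta$ \emph{separates} $U$ if \eqref{eq:terracini} forces $\phi=0$, that is, if $\Psi'(\theta)$ is onto. If also $\Psi(\theta)=0$, we call $\theta$ a \emph{regular null rule} for $U$. Both properties pass to subspaces.

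A regular null rule resolves the difficulty with real nodes. Nearby rules represent all small functionals, and rescaling the weights then gives all functionals. We build such a rule in three steps, starting from a small configuration.

For a vector $q$ of positive integers, let $Q(q)$ be the space of $\R^p$-valued polynomials of degree less than $q_i$ in the $i$th variable. Write $\mathbf1=(1,\dots,1)$.

\begin{lemma}\label{lem:seed}
In cases (a) and (b) there are $q$ and a rule with $\frac p{p+D}\prod_iq_i$ nodes in $(-1,1)^D$ that annihilates $Q(q-\mathbf1)$ and separates $Q(q)$.
\end{lemma}

\begin{proof}
In case (a), take $q=(D+1,2,\dots,2)$ and write points as $(t,y)\in\R\times\R^{D-1}$. For each vertex $e$ of the cube $\{\pm\frac12\}^{D-1}$, place a node at $(t_e,e)$, where the $t_e\in(-1,1)$ are distinct. Give it the weight $\prod_{e'\ne e}(t_e-t_{e'})^{-1}$. This is a divided difference in $t$, so it annihilates polynomials in $t$ of degree at most $2^{D-1}-2$. For $D\ge3$ this number is at least $D-1$, and hence $Q(q-\mathbf1)$ is annihilated.

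Suppose that $\phi\in Q(q)$ satisfies \eqref{eq:terracini}. Since $\phi$ is affine in each $y_i$, it vanishes at $(t_e,e')$ whenever $e'$ is adjacent to $e$. Thus $\phi(\cdot,e)$ has a double zero at $t_e$ and $D-1$ further zeros. Its degree is at most $D$, so it vanishes identically. This holds at every vertex, and so $\phi=0$.

In case (b), take $q=(2,2,2)$. Place nodes at the four vertices $e$ of $\{\pm\frac12\}^3$ with $e_1e_2e_3>0$, with weights $b_e=e$. The weights sum to zero, so constants are annihilated. If $\phi\in Q(q)$ satisfies \eqref{eq:terracini}, then $\phi(e)=0$ at each node, and $e\cdot\phi(e')=0$ at each vertex $e'$ adjacent to it. Each of the other four vertices is adjacent to three linearly independent nodes. So $\phi$ vanishes at all eight vertices, and $\phi=0$.
\end{proof}

The two spaces in Lemma~\ref{lem:seed} differ by one degree in each variable. Pulling back by a polynomial of high degree makes this difference negligible.

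Let $T$ be the Chebyshev polynomial of degree $a$, and put $\pi(x)=(T(x_1),\dots,T(x_D))$. Every polynomial has a unique expansion
\[
\phi=\sum_{\alpha\in\{0,\dots,a-1\}^D}x^\alpha\,(\phi_\alpha\circ\pi).
\]
If $\phi_\alpha$ contains the monomial with exponent $\gamma$, then $\phi$ contains one with exponent at least $\alpha+a\gamma$ in each coordinate. For a rule $\theta$ with nodes in $(-1,1)^D$, let $\theta^a$ have a node at each of the $a^D$ real points $x\in\pi^{-1}(z_j)$, with weight $b_x=b_j/\prod_iT'(x_i)$.

\begin{lemma}\label{lem:pullback}
Suppose that $\theta$ separates $U$ and annihilates $U'\subset U$. Then $\theta^a$ is a regular null rule for the space of $\phi$ such that every $\phi_\alpha\in U$ and $\phi_{(a-1)\mathbf1}\in U'$. On this space,
\begin{equation}\label{eq:quant}
\norm\phi\le C^a\max_{x}\big(|\phi(x)|+|\nabla(b_x\cdot\phi)(x)|\big),
\end{equation}
where $x$ runs over the nodes of $\theta^a$ and $C$ is independent of $a$.
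\end{lemma}

\begin{proof}
Let $|y|<1$. By Lagrange interpolation, $\sum_{T(x)=y}x^l/T'(x)$ equals $0$ for $l<a-1$ and $2^{1-a}$ for $l=a-1$. So $\Psi(\theta^a)\phi$ is a multiple of $\Psi(\theta)\phi_{(a-1)\mathbf1}$, which is zero.

At the roots of $T=y$ we have $a\sqrt{1-y^2}\le|T'|\le a^2$, so the Lagrange polynomials for these roots have coefficients at most $C^a$. Let $\delta$ be the maximum in \eqref{eq:quant}. On the tensor grid $\pi^{-1}(z_j)$ we have $\phi(x)=\sum_\alpha x^\alpha\phi_\alpha(z_j)$, and interpolation gives $|\phi_\alpha(z_j)|\le C^a\delta$. On the same grid,
\[
\partial_i(b_j\cdot\phi)(x)=\sum_\alpha(\partial_ix^\alpha)\,b_j\cdot\phi_\alpha(z_j)
+T'(x_i)\sum_\alpha x^\alpha\,\partial_i(b_j\cdot\phi_\alpha)(z_j).
\]
A second interpolation gives $|\nabla(b_j\cdot\phi_\alpha)(z_j)|\le C^a\delta$. Since $\theta$ separates the fixed space $U$, we obtain $\norm{\phi_\alpha}\le C^a\delta$. This implies \eqref{eq:quant}, and hence separation.
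\end{proof}

We now tile the exponents of total degree at most $n_0$ by boxes.

\begin{lemma}\label{lem:glue}
In cases (a) and (b), for each $\eta>0$ there are $n_0$ and a regular null rule for $\Pol_{n_0}^p$ with at most $(1+\eta)\frac p{p+D}\frac{n_0^D}{D!}$ nodes, all in $(-1,1)^D$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:seed} and~\ref{lem:pullback}, there is a regular null rule $\theta$ for $Q(r)$, where $r=aq-\mathbf1$, with $\frac p{p+D}\prod_i(r_i+1)$ nodes. Fix $a$ so large that $\prod_i(1+1/r_i)<1+\eta$. Since $Q(r)$ is translation invariant, we may assume that all nodes have positive coordinates.

Let $G=\{\gamma\in\mathbb Z_{\ge0}^D:r\cdot\gamma\le n_0\}$, and write $r\gamma=(r_i\gamma_i)_i$. The space $U=\bigoplus_{\gamma\in G}x^{r\gamma}Q(r)$ contains $\Pol_{n_0}^p$, and $|G|\prod_ir_i\sim n_0^D/D!$ as $n_0\to\infty$. It suffices to combine $|G|$ copies of $\theta$ into a regular null rule for $U$.

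For each $\gamma\in G$, take a variable rule $(z_{\gamma j},b_{\gamma j})_j$ near $\theta$. For $t>1$, replace each of its pairs $(z,b)$ by
\[
\big((t^{\gamma_1}z_1,\dots,t^{\gamma_D}z_D),\ t^{-h(\gamma)}z^{-r\gamma}b\big),\qquad
h(\gamma)=\sum_{i=1}^D\sum_{l=1}^{\gamma_i}\big(r_il-\tfrac12\big).
\]
Consider the monomial with exponent $r\gamma'+\alpha$, where $\gamma'\in G$ and $0\le\alpha_i<r_i$. Its moment under the combined rule, multiplied by $t^{h(\gamma')-\gamma'\cdot(r\gamma'+\alpha)}$, is
\[
\sum_{\gamma\in G}t^{e(\gamma)}\sum_jb_{\gamma j}\,z_{\gamma j}^{\,r(\gamma'-\gamma)+\alpha},\qquad
e(\gamma)=(\gamma-\gamma')\cdot(r\gamma'+\alpha)-h(\gamma)+h(\gamma').
\]
Here $e(\gamma')=0$. Raising $\gamma_i$ from $l-1$ to $l$ changes $e$ by $r_i(\gamma'_i-l)+\alpha_i+\frac12$. This is at least $\frac12$ for $l\le\gamma'_i$ and at most $-\frac12$ for $l>\gamma'_i$. Hence $e(\gamma)\le-\frac12$ for $\gamma\ne\gamma'$.

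As $t\to\infty$, the rescaled moment map therefore converges, locally in $C^1$, to the product of $|G|$ copies of the moment map on $Q(r)$. The limit has a zero with surjective derivative at $(\theta,\dots,\theta)$. By the implicit function theorem, such a zero persists for large $t$. This gives a regular null rule for $U$, and hence for $\Pol_{n_0}^p$. A dilation moves its nodes into $(-1,1)^D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
In cases (a) and (b), fix the rule of Lemma~\ref{lem:glue} for $\eta/2$. Apply Lemma~\ref{lem:pullback} with $U=U'=\Pol_{n_0}^p$ and $a=\lceil n/n_0\rceil$, and then dilate the nodes by $\frac12$. For large $n$ we obtain a regular null rule $\theta_n$ for $\Pol_n^p$ with at most $(1+\eta)\frac p{p+D}N_n$ nodes, all in $[-\frac12,\frac12]^D$. Its weights are bounded, and it satisfies \eqref{eq:quant} with constant $C^n$.

In case (c), start from the rule of case (a) in the five variables $(x,\nu_1,\nu_2)$. Lift each node to the two points with $\nu_3=\pm(1-\nu_1^2-\nu_2^2)^{1/2}$, keeping its weight at both. Each $\phi\in\Pol_n$ is $\phi_0+\nu_3\phi_1$, where $\phi_0$ and $\phi_1$ have degree at most $n$ in the five variables. The lifted rule annihilates both terms. The values and gradients of $\phi$ at the two lifts control those of $\phi_0$ and $\phi_1$, because $|\nu_3|\ge1/\sqrt2$. So \eqref{eq:quant} holds again. The number of nodes has doubled, and so, asymptotically, has $N_n$.

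In every case, \eqref{eq:quant} gives a right inverse $G$ of $\Psi'(\theta_n)$ with $\norm G\le C^n$. Here we use $(\nu_1,\nu_2)$ as local coordinates on the sphere. Within distance $\frac1{10}$ of $\theta_n$ we also have $\norm{\Psi''}\le C^n$. Take the same $C\ge10$ in both bounds. If $\norm\Lambda\le\frac14C^{-3n}$, then
\[
g\longmapsto g+\Lambda-\Psi(\theta_n+Gg)
\]
sends $0$ to $\Lambda$ and has Lipschitz constant at most $\frac12$ on the ball $\norm g\le2\norm\Lambda$. Its fixed point gives a rule that represents $\Lambda$. For general $\Lambda$, scale $\Lambda$ down to this size and scale the resulting weights back up.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $n=\lceil2t\tau\rceil$ with $t>1$. Apply Theorem~\ref{thm:rules}, with a parameter $\eta'$, to $\Lambda(\phi)=\mu(w\phi)$, which has norm at most $C^n$. Put $\hat\mu=\sum_j\delta_{z_j}b_j/w(z_j)$. Then $\mu-\hat\mu$ vanishes on $w\Pol_n^p$, is supported in a fixed bounded set, and has total variation at most $C^n=\eps^{-o(1)}$. By \eqref{eq:gauss} and \eqref{eq:stirling}, its norm is at most $\eps^{t-o(1)}\le\eps$. The number of Diracs is at most $(1+\eta'+o(1))t^D\frac p6N(\eps)$. Take $t$ close to $1$ and $\eta'$ small.
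\end{proof}

\subsection{Lower bounds}

We construct a random surface whose moments have a well-spread distribution, and then show that short sums of Diracs come close to only a tiny fraction of the possible moments.

After a rigid motion and an arbitrarily small $C^\infty$ perturbation, the given surface contains the graph of a polynomial $f_0(u)$ over a neighbourhood of $0\in\R^2$, with $\Omega$ below it. We replace $f_0$ by the nearby function $f$ of Lemma~\ref{lem:jets}. The $2$-jets $(u,y,y',y'')$ of $f$ over a certain compact set $E$ then form a non-pluripolar set $J\subset\R^8\subset\C^8$.

Fix a closed real box $X$ that contains $J$ in its interior, and a thin bounded connected complex neighbourhood $\mathcal O$ of $X$. Since $J$ is not pluripolar, the two-constants theorem \cite[Section 4.5]{Kli} gives $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:two}
\sup_X|g|\le\big(\sup_J|g|\big)^\vartheta\big(\sup_{\mathcal O}|g|\big)^{1-\vartheta}
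\qquad\text{for all bounded holomorphic $g$ on $\mathcal O$}.
\end{equation}

We record the moments of a surface in a vector $F_n(S)\in U_n^*$, defined as follows.
\begin{enumerate}
\item For currents, $U_n=\Pol_{n+1}$ and $F_n(S)\phi=\int_\Omega w\phi\,dx$.
\item For varifolds, $U_n$ is spanned by the basis elements of $\Pol_n$ whose spherical harmonic does not have degree one, and $F_n(S)\phi=\mu_S(w\phi)$.
\end{enumerate}
In both cases $K_n:=\dim U_n\sim N_n$. If the graph is varied by a compactly supported function $h$, the first variation of $F_n(S)\phi$ is $\int\EL_\phi\,h\,du$, where $\EL_\phi$ is evaluated on the $2$-jet of the graph. For currents, $\EL_\phi=(w\phi)(u,y)$. For varifolds, $\EL_\phi$ is the Euler--Lagrange expression of
\[
\Lag(u,y,y')=w(u,y)\,\Phi\big((u,y),(-y',1)\big),\qquad \Phi(x,\omega)=|\omega|\,\phi(x,\omega/|\omega|).
\]

\begin{lemma}\label{lem:variation}
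For all $\phi\in U_n$ we have $\sup_J|\EL_\phi|\ge C^{-n}\norm\phi$.
\end{lemma}

\begin{proof}
The function $\EL_\phi$ is holomorphic on $\mathcal O$ and bounded there by $C^n\norm\phi$. By \eqref{eq:two}, it suffices to prove the claim with $X$ in place of $J$. For currents this is \eqref{eq:open}.

For varifolds, $\EL_\phi$ is $-\sum_{i,j}\Lag_{y'_iy'_j}y''_{ij}$ plus terms independent of $y''$. So $\sup_X|\Lag_{y'_iy'_j}|\le C\sup_X|\EL_\phi|$. Since $\Phi$ is homogeneous of degree one in $\omega$, its Hessian in $\omega$ annihilates $\omega$. It follows that
\[
\sum_{i,j}(\delta_{ij}+y'_iy'_j)\Lag_{y'_iy'_j}=w\,\Delta_\omega\Phi
=\frac{w}{\sqrt{1+|y'|^2}}\,(\Delta_{\Sph}+2)\phi.
\]
The operator $\Delta_{\Sph}+2$ multiplies harmonics of degree $l$ by $2-l(l+1)$, which has modulus at least $2$ for $l\ne1$. Now apply \eqref{eq:open} to $(\Delta_{\Sph}+2)\phi$.
\end{proof}

\begin{lemma}\label{lem:random}
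There is a random closed surface $S_\xi$, obtained by adding $\sum_i\xi_ih_i$ to $f$, with the following properties. The $\xi_i$ are independent and uniform on $[-1,1]$. The $h_i$ are smooth and have pairwise disjoint supports that avoid $E$. The sum converges in $C^\infty$ and can be made arbitrarily small, uniformly in $\xi$. For each representation and each large $n$, there are $N_n$ disjoint families of indices such that, conditionally on all $\xi_i$ outside any one family, $F_n(S_\xi)$ has Lebesgue density at most
\begin{equation}\label{eq:density}
\exp\big(CN_n\,n(\log n)^{2/3}\big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\zeta_1,\dots,\zeta_{K_n}\in J$ to maximise $|\det M_n|$, where $M_n=(\EL_{\phi_i}(\zeta_j))_{i,j}$ and $(\phi_i)$ is the basis of $U_n$. By Lemma~\ref{lem:variation} the maximum is positive, and Cramer's rule gives $\sup_J|\EL_\phi|\le\sum_j|\EL_\phi(\zeta_j)|$. Hence the least singular value of $M_n$ is at least $C^{-n}$.

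Let $A$ be a large integer, and put
\[
\rho_n=\exp\big(-n(\log n)^{1/3}\big),\qquad \kappa_n=3+(\log n)^{1/3}.
\]
By Lemma~\ref{lem:jets}, $E=E_0\times I$, and within distance $2\cdot4^{-An}$ of the base point of $\zeta_j$ there is a disc of radius $4^{-An}/10$ whose first coordinates lie in a gap of $E_0$ of length $4^{-An}/3$. These discs avoid $E$, and discs for different $n$ are disjoint. Inside the disc for $\zeta_j$, choose one small disc of radius $\rho_n$ for each of the $N_n$ families. For large $n$ all the small discs, for both representations, can be taken disjoint, since there are only polynomially many of them.

On the small disc with centre $u_i$, put $h_i(u)=\rho_n^{\kappa_n}\psi((u-u_i)/\rho_n)$. Here $\psi\ge0$ is a fixed smooth function, supported in the unit disc, with integral one. Since $\kappa_n\to\infty$, the sum over all levels $n\ge n_1$ converges in $C^\infty$ and tends to zero as $n_1\to\infty$.

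On a small disc belonging to $\zeta_j$, the $2$-jet of the perturbed graph stays within $C4^{-An}$ of $\zeta_j$. The derivative of $F_n(S_\xi)$ with respect to the $K_n$ variables of one family is therefore
\[
\rho_n^{\kappa_n+2}\big(M_n+\mathcal R(\xi)\big),\qquad \norm{\mathcal R(\xi)}\le C^n4^{-An},
\]
with $C$ independent of $A$. Fix $A$ so that $\norm{\mathcal R(\xi)}$ is at most half the least singular value of $M_n$. The map is then injective on $[-1,1]^{K_n}$, and its Jacobian determinant has modulus at least $(\rho_n^{\kappa_n+2}C^{-n})^{K_n}$. A change of variables gives \eqref{eq:density}.
\end{proof}

For currents, the divergence theorem gives
\begin{equation}\label{eq:div}
\mu_S(wP)=F_n(S)(\Dv P),\qquad \Dv P=\operatorname{div}P-\sigma^{-2}x\cdot P,\qquad P\in\Pol_n^3.
\end{equation}
The moments of closed surfaces thus fill only about $N_n$ dimensions, whereas we must rule out compressions with almost $3N_n$ parameters. The next lemma bridges this gap. It uses the fact that the conditions \eqref{eq:terracini} survive multiplication by a coordinate.

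\begin{lemma}\label{lem:closed}
Let $W\subset\Pol_n^3$ be a subspace, let $W'=W\cap\Pol_{n-1}^3$, and suppose that $x_iW'\subset W$ for $i=1,2,3$. Then $\Dv|_W$ has at least $\frac14\dim W'$ singular values of size at least $\frac14$.
\end{lemma}

\begin{proof}
Otherwise $\norm{\Dv P}\le\frac14\norm P$ on a subspace $W_0\subset W$ of codimension less than $\frac14\dim W'$. Then some non-zero $P\in W'$ has $P,x_1P,x_2P,x_3P\in W_0$. Multiplication by $x_i$ preserves the coefficient norm, and
\[
P_i=\Dv(x_iP)-x_i\Dv P.
\]
So $\norm{P_i}\le\frac12\norm P$ for each $i$. This gives $\norm P^2\le\frac34\norm P^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\eta\in(0,1)$ and put $\eps_n=(n!)^{-(1+\eta)/2}$. We test functionals against $wZ_n$, where $Z_n=\Pol_n^3$ for currents and $Z_n=U_n$ for varifolds. The restriction of $\mu_S$ to this space is $BF_n(S)$, where $B=\Dv^T$ for currents, by \eqref{eq:div}, and $B$ is the identity for varifolds. By \eqref{eq:gauss}, any compression with error at most $\eps_n$ has a restriction at distance less than $\delta_n=C^n(n!)^{-\eta/2}$ from $BF_n(S)$.

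We consider two families of compressions. In each, the restrictions lie in the closure of the image of a polynomial map $\Psi:\R^s\to Z_n^*$ of degree at most $2n+1$.
\begin{itemize}
\item With $m$ \emph{free} control points, $s=6m$. We absorb $w(c_i)$ into the weight. For varifolds we use stereographic coordinates on the sphere, and absorb the $n$th power of their denominator as well.
\item With $m$ \emph{fixed} control points, $s=pm$ and $\Psi$ is linear.
\end{itemize}
Suppose that $s\le(1-\eta)pN_n$ and that $n$ is large. Let $W\subset Z_n$ be the orthogonal complement of the range of $\Psi'(\theta)$, which has codimension at most $s$. We claim that $B^T|_W$ has at least $\eta N_n/2$ singular values of size at least $\frac14$.

For varifolds this holds because $\dim W\ge K_n-s\ge\eta N_n/2$. For currents, $W$ is defined by \eqref{eq:terracini} if the points are free, and by the first half of \eqref{eq:terracini} if they are fixed. In either case Lemma~\ref{lem:closed} applies, with $\dim W'\ge3N_{n-1}-s\ge2\eta N_n$. This proves the claim.

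The coordinates of $F_n(S_\xi)$ are at most $C^n$. By Lemma~\ref{lem:tube}, the vectors $F$ of this size for which $BF$ is within $\delta_n$ of the image of $\Psi$ have total volume at most
\[
e^{CnN_n}\,\delta_n^{\eta N_n/2}=\exp\big(-(\tfrac14\eta^2-o(1))N_n\,n\log n\big).
\]
A random vector with density at most \eqref{eq:density} thus lies in this set with probability at most
\[
\pi_n=\exp\big(-\tfrac15\eta^2N_n\,n\log n\big).
\]

For free control points, the Borel--Cantelli lemma now shows that almost surely $m_*(\mu_{S_\xi},\eps_n)>(1-\eta)\frac p6N_n$ for all large $n$.

For control points on the surface, let $m=\lfloor(1-\eta)N_n\rfloor$. Parametrise $S_\xi$ over the surface with $\xi=0$ by vertical displacement, and fix $m$ parameter points. Since $m<N_n$, one of the families in Lemma~\ref{lem:random} has supports that contain none of them. Once we condition on the variables outside this family, the control points and their normals are fixed. So they admit error $\eps_n$ with probability at most $\pi_n$.

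By Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma, almost surely the successful parameter tuples have normalised measure at most $\pi_n^{1/2}$ for all large $n$. Passing to the area measure of $S_\xi$ costs a factor $C^m$. The same bound holds for smaller $m$, because adding control points cannot increase the least error.

Choose $\xi$ for which these statements hold in both representations and for all rational $\eta$. If $\eps_{n+1}<\eps\le\eps_n$, then
\[
N_n\sim(1+\eta)^{-D}N(\eps),\qquad n\log n\sim\frac2{1+\eta}\log(1/\eps).
\]
Since $\eta$ is arbitrary, part 2 and the lower bound in part 1 follow. The upper bound in part 1 is Theorem~\ref{thm:upper}.
\end{proof}

\subsection{The samplers}

\begin{proof}[Proof of Corollary~\ref{cor:samplers}]
Let $S$ be the surface just constructed. By Theorem~\ref{thm:lower}(2), part 1 follows once each sampler is shown to have joint density at most $\eps^{-o(1)m}$. This is clear for uniform sampling.

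The random perturbation leaves the jets over $E$ unchanged. Regard $\phi\in\Pol_n$ as a function of the jet. Then \eqref{eq:open} and \eqref{eq:two} give $\sup_S|\phi|\ge C^{-n}\norm\phi$. The Lipschitz constant of $\phi$ on $S$ is at most $C^n\norm\phi$, so $|\phi|$ stays above half its maximum on a set of area at least $C^{-n}$. Hence
\begin{equation}\label{eq:bw}
\norm\phi\le C^n\norm{w\phi}_{L^2(S)}.
\end{equation}

Let $\lambda\ge\eps^A$ and $n=\lceil2A\tau\rceil$. By \eqref{eq:gauss} and \eqref{eq:stirling}, every $v\in H$ is within $\sqrt\lambda\norm v_H$ of $w\Pol_n$, uniformly on $S$. Together with \eqref{eq:bw}, this yields
\[
\sup_S|v|\le C^n\big(\norm v_{L^2(S)}+\sqrt\lambda\norm v_H\big),
\qquad\text{and so}\qquad \sup_S\ell_\lambda\le\eps^{-o(1)}.
\]
For $\lambda\le A$, the integral in \eqref{eq:leverage} is at least $\lambda_1/(\lambda_1+A)$. This bounds the RLS density.

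For the DPP, apply the min--max principle to $w\Pol_n$ with $n=\lceil\frac52\tau\rceil$. By \eqref{eq:gauss} and \eqref{eq:bw}, we have $\lambda_m\ge\eps^3$ for $m\le N(\eps)$. As a function of $c_1$, the determinant $\det(k(c_i,c_j))$ is a multiple of $P(c_1)^2$, where
\[
P(z)=\sup\{|v(z)|:\ \norm v_H\le1,\ v(c_2)=\dots=v(c_m)=0\}.
\]
Every such $v$ has $\norm v_{L^2(S)}^2\le\int_SP^2$, so min--max also gives $\int_SP^2\ge\lambda_m$. Therefore
\[
P(z)^2\le\ell_{\lambda_m}(z)\Big(\int_SP^2+\lambda_m\Big)\le\eps^{-o(1)}\int_SP^2.
\]
Using this in each variable in turn, the determinant is at most $\eps^{-o(1)m}$ times its integral over $S^m$. This proves part 1.

For part 2, let $S$ be any closed surface. Take $n=\lceil2t\tau\rceil$ with $1<t^D<1+\eta$, so that $N_n<m$ for small $\eps$. Truncating the orthonormal expansion of $k$ at degree $n$ gives a kernel of rank at most $N_n$. The remainder is positive semidefinite, with diagonal at most $C^n/n!$ on $S$. So $\sum_{j\ge m}\lambda_j\le\eps^{2t-o(1)}$, and the claim follows from \eqref{eq:dpp} and Markov's inequality.
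\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Gaussian kernels of fixed width and small tolerance, the worst-case size of the DPP compression of \cite{PCS} can be reduced by a factor of two for currents and six for varifolds, and by no more. RLS sampling is at least as far from optimal.

We have not proved a matching upper bound for RLS sampling, for which the guarantees of \cite{Bach,MM} carry an extra logarithm. The lower bounds hold on a dense set of surfaces, and they fail on special ones such as the sphere. The convergence to the limiting constants may be very slow, and we do not propose the construction as a practical algorithm. It remains open what the optimal constant is for varifolds with non-negative weights, and for control points that are optimised but must stay on the surface.

\appendix

\section{Volume near a polynomial image}\label{app:tube}

\begin{lemma}\label{lem:tube}
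Let $\Psi:\R^s\to\R^M$ be polynomial of degree at most $d\ge1$, and let $B:\R^K\to\R^M$ be linear. Suppose that, for every $\theta$, the restriction of $B^T$ to the orthogonal complement of the range of $\Psi'(\theta)$ has at least $l\ge1$ singular values of size at least $\frac14$. Then, for $R\ge1$ and $\delta>0$,
\[
\operatorname{vol}\{F\in[-R,R]^K:\operatorname{dist}(BF,\Psi(\R^s))<\delta\}
\le4^{M+K}(2R)^K(2d)^{s+l}(8\delta)^l.
\]
\end{lemma}

\begin{proof}
For $\kappa>0$, consider
\[
g_F(\theta)=|BF-\Psi(\theta)|^2+\kappa|\theta-\theta_0|^2.
\]
By the theorems of Sard and Fubini, we can choose $\theta_0$ in the unit ball so that, for almost every $F$, all critical points of $g_F$ are non-degenerate. By Fatou's lemma as $\kappa\to0$, it suffices to bound the volume of $Y=\{F\in[-R,R]^K:\min g_F<\delta^2\}$.

Let $\theta(F)$ be the lexicographically least minimiser of $g_F$. This function is semialgebraic, and hence $C^1$ outside a closed null set. Put $r(F)=BF-\Psi(\theta(F))$, so that $|r|<\delta$ on $Y$. Let $\Pi$ be the orthogonal projection onto the complement of the range of $\Psi'(\theta(F))$. Then $\Pi r'(F)=\Pi B$, and so $r'(F)$ has at least $l$ singular values of size at least $\frac14$.

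The squares of the $l\times l$ minors of $r'(F)$ therefore sum to at least $16^{-l}$. There are at most $2^{M+K}$ such minors, so one of them has modulus at least $4^{-l}2^{-M-K}$. Up to a null set, partition $Y$ according to the row set $I$ and the column set $I'$ of such a minor.

Fix one part, and fix the coordinates of $F$ outside $I'$. Each point of this slice with $r_I(F)=\varrho$ gives a solution $(\theta(F),F_{I'})$ of
\[
\nabla g_F(\theta)=0,\qquad (BF-\Psi(\theta))_I=\varrho.
\]
These are $s+l$ equations of degree at most $2d$ in $s+l$ unknowns. The solution is non-degenerate: by the Schur complement formula, its Jacobian determinant is $\det\nabla^2g_F$ times the chosen minor. By B\'ezout's theorem there are at most $(2d)^{s+l}$ such points.

The area formula now bounds the $l$-dimensional volume of the slice by $4^l2^{M+K}(2d)^{s+l}(2\delta)^l$. Integrate over the remaining coordinates and sum over the parts.
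\end{proof}

\section{A smooth graph with non-pluripolar jets}\label{app:jets}

The idea is to add a quadratic polynomial whose coefficients have vanishing derivatives on a Cantor set. On that set, a function and its derivatives can then be prescribed independently.

\begin{lemma}\label{lem:jets}
Let $f_0$ be a polynomial on $\R^2$. There are smooth functions $f$, with $f-f_0$ arbitrarily small in $C^\infty$ and supported arbitrarily near $0$, whose $2$-jets over a compact set $E=E_0\times I$ near $0$ form a non-pluripolar subset of $\C^8$. Here $I$ is an interval. For all large $j$, every point of $E_0$ is within $4^{-j}$ of the midpoint of a gap of $E_0$ of length $4^{-j}/3$.
\end{lemma}

\begin{proof}
For a large integer $j_0$, let
\[
E_0=\Big\{\sum_{j\ge j_0}2\omega_j4^{-j}:\ \omega_j\in\{0,1\}\Big\},\qquad I=[0,4^{-j_0}].
\]
The points of $E_0$ that share their digits up to index $j$ lie in a translate of $4^{-j}([0,\frac16]\cup[\frac12,\frac23])$, and include its endpoints. This gives the statement about gaps.

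Let $\chi$ be smooth and $1$-periodic, equal to $0$ near $[0,\frac16]$ and to $1$ near $[\frac12,\frac23]$. For $t\in E_0$, the function $\chi(4^{j-1}\,\cdot\,)$ is constant near $t$, with value $\omega_j$. Let $e_1,\dots,e_6$ be the monomials of degree at most two on $\R^2$, and let $\chi_0$ be a cutoff equal to one near $0$. Define
\[
g_i(t)=\sum_{j\ge j_0,\ j\equiv i\ (\mathrm{mod}\ 7)}e^{-j^2}\chi(4^{j-1}t),\qquad
f(u)=f_0(u)+\chi_0(u)\sum_{i=1}^6g_i(u_1)e_i(u).
\]
The $g_i$ are smooth, tend to zero in $C^\infty$ as $j_0\to\infty$, and have all derivatives zero on $E_0$.

Consider the map that sends $(u,a)\in\C^2\times\C^6$ to the $2$-jet of $f_0+\sum_ia_ie_i$ at $u$. It is a polynomial automorphism of $\C^8$. For large $j_0$, the jets of $f$ over $E$ are the image under this map of
\[
Y=\{(t,t',g_1(t),\dots,g_6(t)):t\in E_0,\ t'\in I\}.
\]
It remains to show that $Y$ is not pluripolar.

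The $g_i(t)$ depend on disjoint sets of digits of $t$, so they range independently over the sets $Y_i=g_i(E_0)$. Two points of $Y_i$ whose digits first differ at index $j$ are at least $\frac12e^{-j^2}$ apart. The fair-coin measure on $Y_i$ thus has logarithmic energy at most $\sum_{l\ge1}2^{-l}((j_0+7l)^2+1)<\infty$, and so $Y_i$ is not polar. For each $a\in\prod_iY_i$, the digits with $j\equiv0\pmod 7$ are still free. By the same test, the corresponding values of $t$ form a non-polar set.

Suppose that a plurisubharmonic function on $\C^8$ equals $-\infty$ on $Y$. On a complex line it is either subharmonic or identically $-\infty$, and a subharmonic function equals $-\infty$ only on a polar set. Applying this to $t$ and $t'$ shows that the function is $-\infty$ on $\C^2\times\prod_iY_i$. Applying it to $a_1,\dots,a_6$ in turn shows that it is $-\infty$ everywhere. So $Y$ is not pluripolar.
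\end{proof}

\end{document}
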